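# Limits of compact formulations for graph partitioning in sparse graphs: branch-and-cut separations between the Node–Node and Node–Cluster models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a graph with $n$ nodes and $m$ edges, we consider the problem of partitioning its nodes into clusters of bounded weight so that the total length of the cut edges is minimum. Nguyen, Minoux, Nguyen, Nguyen and Sirdey reduced the Node–Node model of this problem to $O(nm)$ triangle inequalities without weakening its relaxation. We compare models by the size of their smallest branch-and-cut proof of optimality.

For every $\varepsilon>0$ we construct instances with $m=O(n)$ on which the reduced model has a proof of polynomial size, while every *local* model that relates at most $n^{2-\varepsilon}$ pairs of nodes needs size $2^{n^{\Omega(1)}}$, even with arbitrary split disjunctions and split cuts. Local models include the Node–Cluster model with its usual symmetry-breaking constraints and, on these instances, every selection of triangle inequalities. In this sense the number $O(nm)$ is optimal in the worst case, up to a polylogarithmic factor, when $m=O(n)$. Conversely, on other sparse instances with suitably numbered nodes, the Node–Cluster model with ordered clusters has a polynomial proof and the full Node–Node model needs size $2^{n^{\Omega(1)}}$.

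*Keywords:* Graph partitioning; Triangle inequality; Branch-and-cut; Lower bound

## 1. Introduction

The *graph partitioning problem under knapsack constraints* (GPKC) is defined as follows. We are given a connected graph $G=(V,E)$ with $n$ nodes and $m$ edges, lengths $l_{uv}\in\mathbb Z_+$, weights $w_v\in\mathbb Z_+$ and an integer capacity $W$. A partition of $V$ is feasible if every cluster has weight at most $W$. We seek the minimum total length OPT of the edges joining different clusters of a feasible partition.

Two families of 0/1 models are in common use. The *Node–Node* model [1,2] has a variable for each pair of nodes, and these variables are tied by triangle inequalities. The *Node–Cluster* model [3–6] assigns a cluster label to each node. It is usually given constraints that remove the symmetry between labels [5,6].

Nguyen et al. [1] proved that the $O(nm)$ triangle inequalities containing an edge give the same relaxation value as all $O(n^3)$ of them. Further reductions for metric polyhedra of series–parallel graphs appear in [7]. One may ask how far such reductions can go before they harm the solution process. One may also ask which of the two families is more efficient, a comparison that [1] proposes as future work.

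Relaxation values cannot settle these questions, because a solver improves its relaxation by branching and cutting. We therefore measure a model by its smallest branch-and-cut proof of optimality. Our short proofs in (1) and (2) below use only disjunctions on single variables. The lower bounds allow all split disjunctions and split cuts, with unrestricted coefficients.

1. *Almost all pairs of nodes can be necessary.* Let $n$ be large and $\log_2 n\le r\le n^{1/22}$. There is a sparse instance with at most $n$ nodes on which the reduced model of [1] has a polynomial proof, while every $r$-local model relating fewer than $n^2/r^{22}$ pairs needs size $2^r$ (Theorem 4.3). Roughly, a model is $r$-local if each constraint either concerns at most $r$ nodes or contains only assignment variables. The model may be chosen with full knowledge of the instance. The bound covers the Node–Cluster model under every numbering of the nodes, and every choice of at most $n^2/(4r^{22})$ triangle inequalities.

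2. *Neither family dominates the other.* There are sparse instances with unit lengths and a suitable numbering of the nodes on which the Node–Cluster model with ordered clusters has a polynomial proof, while the full Node–Node model needs size $2^{n^{1/11}}$ (Theorem 5.3).

3. *Without cuts the picture changes.* General branching on the Node–Cluster model simulates variable branching on the Node–Node model with quasi-polynomial overhead (Theorem 6.1). Branching alone on the reduced model can need $2^{\Omega(n)}$ nodes on series–parallel graphs for which the full model needs $O(n)$ (Theorem 6.2).

The closest earlier work is in proof complexity. Pudlák [8] proved that clique–colouring systems are hard for cutting planes. This was extended to general branching by Fleming et al. [9] for bounded coefficients, and by Gläser and Pfetsch [10] for arbitrary ones. We use their interpolation method. It is also known that products of variables make these systems easy [11,12], and that additional variables can strengthen split cuts [13]. Impagliazzo, Mouli and Pitassi [14] obtained lower bounds that tolerate subquadratically many local additional variables in a different proof system, polynomial calculus.

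We know of no earlier superpolynomial separation between the two partitioning models under general branch-and-cut. The main new construction is a system of size about $M$ that contains $M^2$ clique–colouring problems. They are connected so that any fewer than $M^2$ products of variables leave one of them hard.

Section 2 defines the models and the proofs. Section 3 introduces this system and a lower bound criterion. Sections 4, 5 and 6 establish the three results above.

## 2. Basic 0/1 programming models and branch-and-cut proofs

Let $x_{uv}=x_{vu}$ indicate that $u$ and $v$ lie in different clusters, and put $x_{uu}=0$. Every model below minimizes $l\cdot x=\sum_{uv\in E}l_{uv}x_{uv}$. The Node–Node model is

$$
(\mathrm{IP})\quad\begin{cases}
x_{uv}\le x_{uv'}+x_{v'v} & u,v,v'\text{ distinct},\\
\sum_{v}w_v(1-x_{uv})\le W & u\in V,\\
x_{uv}\in\{0,1\} & u\ne v.
\end{cases}
$$

The reduced model (RIP) of [1] keeps only the triangle inequalities of triples containing an edge. It also relaxes $x_{uv}$ to $[0,1]$ for $uv\notin E$.

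Let $y_{vq}$ indicate that $v$ has label $q\in\{1,\dots,n\}$. The Node–Cluster model is

$$
(\mathrm{NC})\quad\begin{cases}
\sum_q y_{vq}=1 & v\in V,\\
\sum_v w_vy_{vq}\le W & \text{all }q,\\
-x_{uv}\le y_{uq}-y_{vq}\le x_{uv} & uv\in E,\ \text{all }q,\\
x,\ y\ \text{binary}.
\end{cases}
$$

For $V=\{1,\dots,n\}$, the ordered model (ONC) adds
$$y_{vq}\le\sum_{u<v}y_{u,q-1}\qquad(v\in V,\ q\ge2).$$
These constraints number the clusters by their first nodes, as in orbitopal symmetry breaking [5].

We call the linear constraints of a model, bounds included, its *rows*. A *split* is a disjunction $\pi\cdot X\le\pi_0$ or $\pi\cdot X\ge\pi_0+1$ on the vector $X$ of all variables. Here $\pi,\pi_0$ are integral and $\pi$ is supported on the integer variables.

A *proof* is a rooted tree of linear systems. The root carries the rows and the *cutoff* $l\cdot x\le\mathrm{OPT}-1$. Each inner node chooses a split and does one of two things:

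- it branches into the two sides of the split;
- it passes to a single child after adding a *cut*, that is, a rational inequality valid on both sides.

The system at each leaf must have no real solution. The *size* of a proof is its number of nodes. Chvátal–Gomory and Gomory mixed-integer cuts are included in this definition.

A proof is *elementary* if each split concerns a single binary variable. Its cuts are then lift-and-project cuts [15]. *Branching on the label of $v$* means branching successively on $y_{v1},y_{v2},\dots$ until one of them equals 1. This creates $n$ leaves.

The following observation is standard; see [16].

**Lemma 2.1.** *Suppose that a variable-branching tree with $s$ nodes is applied to a polytope, and that $\rho\cdot X\ge\rho_0$ holds at every leaf. Then this inequality can be added to the polytope by at most $s$ elementary cuts.*

**Proof.** For a node $t$, let $\Delta_t(X)$ be the sum of the variables fixed to 0 and of the complements of those fixed to 1. If $\mu$ is large, then for every leaf $t$ the inequality $\rho\cdot X+\mu\Delta_t(X)\ge\rho_0$ holds at all vertices of the polytope. For an inner node, the same inequality follows on each side of its split from the inequality of the corresponding child. At the root, $\Delta_t=0$. □

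When we *derive an inequality by branching*, we apply this lemma.

## 3. A system containing many clique–colouring problems

### 3.1. Definition of the system

Let $r$ be a large integer and let $T\ge1$. Put
$$N=r^4,\qquad K+1=\Big\lfloor\tfrac18(N/\log N)^{2/3}\Big\rfloor,\qquad M=2^T.$$
We call a pair $e=\{k,k'\}\subseteq[N]$ a *wire*. We identify $\mathbb Z_M$ with the binary words of length $T$.

The system $\Phi$ has the following binary variables, where $i,j,p\in\mathbb Z_M$, $k\in[N]$ and $c\in[K]$:

- two words $\alpha,\beta$ of $T$ bits, called *addresses*;
- variables $s^i_k$, which select points in *clique block* $i$;
- variables $\chi^j_{kc}$, which colour the points in *colouring block* $j$, with auxiliary variables $\gamma^j_{ec}$ and $\tau^j_{kc}$ ($2\le c<K$) in the same block;
- variables $\sigma^e_{t,p}$ for $0\le t\le2T$, which we say *belong to the wire* $e$.

Write $\tau^j_{k1}$ for $\chi^j_{k1}$. The constraints are

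$$
\begin{aligned}
&s^i_k\Rightarrow(\alpha=i),\qquad \sigma^e_{2T,j}\Rightarrow(\beta=j), &&(1)\\
&s^i_k\wedge s^i_{k'}\Rightarrow\sigma^e_{0,i}, &&(2)\\
&\sigma^e_{t,p}\Rightarrow\sigma^e_{t+1,2p}\vee\sigma^e_{t+1,2p+1}\quad(t<2T), &&(3)\\
&\chi^j_{kc}\wedge\chi^j_{k'c}\Rightarrow\gamma^j_{ec},\qquad \gamma^j_{ec}\Rightarrow\neg\sigma^e_{2T,j}, &&(4)\\
&\tau^j_{kc}\Rightarrow\tau^j_{k,c-1}\vee\chi^j_{kc}\quad(2\le c<K),\qquad \tau^j_{k,K-1}\vee\chi^j_{kK}, &&(5)\\
&\textstyle\sum_{i,k}s^i_k\ge K+1. &&(6)
\end{aligned}
$$

Each implication in (1) stands for $T$ clauses with two literals. Thus (1)–(5) are clauses with two or three literals. We read a clause as the inequality stating that its literals sum to at least 1. The number of variables and the number of literal occurrences are both $\Theta(N^2M(T+K))$.

Fix $\alpha=i$ and $\beta=j$. Every solution with values in $[0,1]$ then has the following properties:

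$$
\sum_k s^i_k\ge K+1,\qquad \sum_c\chi^j_{kc}\ge1,\qquad s^i_k,\ s^i_{k'},\ \chi^j_{kc},\ \chi^j_{k'c}\text{ are not all }1. \tag{7}
$$

The first follows from (1) and (6), and the second from summing (5). For the third, suppose the four variables equal 1. Then (1) and (4) force every $\sigma^e_{2T,p}$ to 0. By (3), all variables of $e$ are 0, which contradicts (2).

In particular, $\Phi$ has no binary solution. It has a short refutation when suitable products are available.

**Lemma 3.1.** *Suppose that the variables of $\Phi$ are among the binary variables of a bounded linear system that implies $\Phi$. Suppose there are affine functions $P^{ij}_{kc}$ that equal $s^i_k\chi^j_{kc}$ at every solution with $\alpha=i$, $\beta=j$ and $s^i_k,\chi^j_{kc}\in\{0,1\}$. Then the system has an elementary refutation of size polynomial in $N$ and $M$.*

**Proof.** Branch on the addresses. In each of the $M^2$ cases we drop the superscripts and use (7).

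Derive $P_{kc}\ge0$ and $P_{kc}+P_{k'c}\le1$ by branching on at most four variables. Derive $\sum_cP_{kc}\ge s_k$ by branching on $s_k$, and then on $\chi_{k1},\chi_{k2},\dots$ until one of them equals 1.

Next derive $\sum_{k\le k'}P_{kc}\le1$ for $k'=1,\dots,N$ by branching on $s_{k'}$ and $\chi_{k'c}$. If $P_{k'c}=0$, the preceding inequality applies. If $P_{k'c}=1$, the other terms vanish.

Summation now gives $K+1\le\sum_{k,c}P_{kc}\le K$. □

### 3.2. Test assignments

A *routing* consists of words $i,j$ and a word $\mu_e$ for each wire, all of length $T$. Let $p^e_t$ be the word in positions $t+1,\dots,t+T$ of the concatenation $i\,\mu_e\,j$. Then
$$p^e_0=i,\qquad p^e_{2T}=j,\qquad p^e_{t+1}\in\{2p^e_t,\,2p^e_t+1\}.$$

Let $\mathcal A$ be the family of $(K+1)$-subsets of $[N]$, and let $\mathcal B$ be the set of maps $[N]\to[K]$. For $a\in\mathcal A$, let $a_e\in\{0,1\}$ indicate that $e\subseteq a$. For $b\in\mathcal B$, let $b_e$ indicate that the two points of $e$ have the same colour.

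Given a routing, the *test assignment* of $(a,b)$ is defined as follows.

- The addresses are $i$ and $j$.
- Clique block $i$ selects $a$, and the other clique blocks select nothing.
- Colouring block $j$ encodes $b$, and the others encode a fixed colouring. In each colouring block, $\gamma_{ec}=\chi_{kc}\chi_{k'c}$ and $\tau_{kc}=\sum_{c'\le c}\chi_{kc'}$.
- The variable $\sigma^e_{t,p^e_t}$ equals $a_e$ for $t\le T$ and $1-b_e$ for $t>T$. The other variables of $e$ are 0.

The variables of clique block $i$ and the $\sigma^e_{t,p^e_t}$ with $t\le T$ are called *$\mathcal A$-live*. Those of colouring block $j$ and the $\sigma^e_{t,p^e_t}$ with $t>T$ are *$\mathcal B$-live*. All other variables are constant.

The *middle clause* of $e$ is clause (3) for $t=T$ and $p=\mu_e$. Its literals have values $1-a_e$, $1-b_e$ and $0$. Inspection of (1)–(6) shows the following.

- Only middle clauses contain live variables of both kinds.
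- The only violated constraints are the middle clauses with $a_eb_e=1$.
- No clause has three true literals.

The same definition with $|a|=K$ and $b$ injective on $a$ gives a *near-solution*. It satisfies (1)–(5), has no clause with three true literals, and has $\sum s^i_k=K$.

### 3.3. A lower bound criterion

The main lemma of this section is the following.

**Lemma 3.2.** *Consider a model with at most $2^{4r}$ variables. Let $X(a,b)$, for $(a,b)\in\mathcal A\times\mathcal B$, be points satisfying its rows. Suppose that $\mathcal A$ and $\mathcal B$ can each be divided into at most $2^{3r}$ classes such that, on each product of two classes,*
$$X(a,b)=f(a)+g(b)+\sum_e a_eb_e\,\delta_e \tag{8}$$
*for integer vectors $f(a),g(b),\delta_e$ with these properties:*

1. *$f(a)+g(b)$ satisfies the cutoff;*
2. *the coefficient vector of each row is orthogonal to all but at most $r$ of the $\delta_e$.*

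*If $r$ exceeds an absolute constant, then every proof has size at least $2^r$.*

A *monotone real circuit* is a circuit whose gates compute nondecreasing real functions of at most two arguments. We use the following theorem of Pudlák [8].

> For $K$ as above, a monotone real circuit on the $\binom N2$ edge indicators of a graph that outputs 1 on all $(K+1)$-cliques and 0 on all complete $K$-partite graphs has $2^{\Omega((N/\log N)^{1/3})}$ gates.

We also need a variant of the interpolation theorem of Gläser and Pfetsch [10]. The monotone binary search in its proof is their idea.

**Proposition 3.3.** *Let a branching tree with $L$ leaves and no cuts refute a linear system in $d$ integer variables. Let $A,B$ be disjoint finite sets with $|A|\le2^N$, and let $f:A\to\mathbb Z^d$ and $g:B\to\mathbb Z^d$. Suppose that each inequality has a witness, that is, a function $h:A\cup B\to\mathbb R$ such that $h(a)>h(b)$ whenever $f(a)+g(b)$ violates the inequality.*

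*Then some monotone real circuit with 0/1 output, taking the witnesses as inputs, outputs 1 on $A$ and 0 on $B$. It has at most $2(d+1)L^{\kappa}$ gates, where $\kappa=\log_2(3N+4)$. Its wiring depends only on the system, the tree and $N$.*

**Proof.** We use induction on $L$. If $A$ or $B$ is empty, constant gates work with any wiring.

*One leaf.* By Farkas' lemma, at most $d+1$ inequalities $\rho\cdot X\ge\rho_0$ have a nonnegative combination equal to $0\ge1$. For each of them put
$$\varphi(a)=-\rho\cdot f(a),\qquad \varphi(b)=\rho\cdot g(b)-\rho_0.$$
The inequality is violated exactly when $\varphi(a)>\varphi(b)$.

Apply to its witness $h$ the nondecreasing function $\theta\mapsto\max\{\varphi(a):a\in A,\ h(a)\le\theta\}$, taken to be $\min\varphi$ when the set is empty. The result is at least $\varphi$ on $A$ and at most $\varphi$ on $B$. The Farkas combination of these results is therefore larger on every $a$ than on every $b$. A threshold gate completes the circuit.

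*Induction step.* Changing signs if necessary, assume that the child with $\pi\cdot X\le\pi_0$ has $L_0$ leaves and the other child has $L_1\ge L_0$ leaves. We construct a witness for $\pi\cdot X\ge\pi_0+1$.

Let $\theta_1<\dots<\theta_s$ be the values of $\pi\cdot f$ on $A$. Put
$$A_j=\{a:\pi\cdot f(a)\le\theta_j\},\qquad B_j=\{b:\theta_j+\pi\cdot g(b)\le\pi_0\}.$$
The inequality $\pi\cdot X\le\pi_0$ is never violated on $A_j\times B_j$, so any input is a witness for it there. By induction there are circuits $D_j$, all with the same wiring, that output 1 on $A_j$ and 0 on $B_j$. Put $D_0=0$, and $D_j=1$ for $j>s$.

At each element of $A\cup B$, binary search on $(0,2^{N+1}]$ finds an index $J$ with $D_{J-1}=0$ and $D_J=1$. Its $N+1$ answers, read as a binary number, equal $2^{N+1}-J$.

Suppose that $f(a)+g(b)$ violates $\pi\cdot X\ge\pi_0+1$, and let $\pi\cdot f(a)=\theta_j$. By integrality, $b\in B_{j'}$ for all $j'\le j$. Also $D_{j'}(a)=1$ for all $j'\ge j$. Hence $J(a)\le j<J(b)$, so $2^{N+1}-J$ is a witness.

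It remains to perform the search monotonically. Let $H$ be the number formed by the answers so far. It determines the next circuit $D_j$. In one copy of the common wiring, replace each input value and gate value $v$ by the pair $(H,v)$. Order the pairs lexicographically, and encode the finitely many that occur as reals.

Each new gate is nondecreasing on the arguments that occur. Indeed, a larger $H$ gives a larger output, and for equal $H$ the same gate of the same $D_j$ is applied. A nondecreasing function on a finite subset of $\mathbb R^2$ extends to all of $\mathbb R^2$. The last gate can be encoded as $2H+D_j$, which is the next value of $H$. Including the gates that pair inputs with $H$, one step costs at most three times the size of $D_j$.

Now apply induction to the larger child with the new witness. The total number of gates is at most
$$2(d+1)\big(L_1^\kappa+3(N+1)L_0^\kappa\big)\le2(d+1)(L_0+L_1)^\kappa,$$
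because $(L_0+L_1)^\kappa-L_1^\kappa\ge(2^\kappa-1)L_0^\kappa$. □

**Proof of Lemma 3.2.** Take a proof of size $S$ and declare all variables integer. We first remove the cuts, as in [17]. Scale each cut to integer data and branch on whether it holds. The side on which it fails is closed by one more branching, on the split that produced the cut. This gives a branching tree with at most $2S$ leaves.

Fix a product $A\times B$ of classes. Represent $a$ by the graph $\eta=(a_e)_e$ and $b$ by the graph $\eta=(1-b_e)_e$. The cutoff is never violated by $f(a)+g(b)$.

For a row $\rho\cdot X\ge\rho_0$, let $J=\{e:\rho\cdot\delta_e\ne0\}$ and define
$$h(\eta)=\max\{-\rho\cdot f(a'):a'\in A,\ a'_e\le\eta_e\text{ for all }e\in J\}.$$
When the set is empty, use a value below all the $-\rho\cdot f(a')$.

Suppose that $f(a)+g(b)$ violates the row. Any $a'$ occurring in the maximum for $b$ has $a'_eb_e=0$ on $J$. Hence
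$$\rho\cdot(f(a')+g(b))=\rho\cdot X(a',b)\ge\rho_0>\rho\cdot(f(a)+g(b)).$$
It follows that $h(b)<-\rho\cdot f(a)\le h(a)$, so $h$ is a witness. It is a nondecreasing function of at most $r$ bits. As a maximum of at most $2^r$ scaled and shifted conjunctions, it has a circuit with $O(r2^r)$ gates.

Proposition 3.3 now gives a circuit separating $A$ from $B$. Take the minimum of these circuits over the classes $B$, and then the maximum over the classes $A$. The resulting circuit separates $\mathcal A$ from $\mathcal B$ and has $2^{O(r)}S^{O(\log r)}$ gates. Pudlák's theorem gives $\log_2S=\Omega\big((r/\log r)^{4/3}\big)$, which exceeds $r$ for large $r$. □

## 4. Lower bound for models with few pairs of nodes

Some restriction on the competing models is necessary, since a model could otherwise contain the row $l\cdot x\ge\mathrm{OPT}$.

A *labelling rule* consists of an ordering of $V$ and a way to give distinct labels to the clusters of each partition. The label of a cluster may depend only on its first node and on the set of first nodes of all clusters. Two examples are the ordering used in (ONC), and labelling each cluster by its first node, as in formulations with representatives.

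We call a model *$r$-local* if, for some labelling rule, the following conditions hold.

- It has at most $|V|^4$ variables, including $x_{uv}$ for $uv\in E$. Each variable represents an integer-valued function of the labels of a set of nodes, called its *scope*.
- Every feasible partition, labelled by the rule, satisfies every row.
- In each row, either every variable has a scope of at most one node, or the scopes together contain at most $r$ nodes.

The model *relates* two nodes if some scope contains both. The number of rows is not restricted.

Let $n$ be large and let $r$ be an integer with $\log_2n\le r\le n^{1/22}$. In this section $n$ is only an upper bound on $|V|$. Take $\Phi$ with $n/r^{11}\le M<2n/r^{11}$. Since $K\le r^{8/3}$ and $T\le r$, the size of $\Phi$ is $O(nr^{-1/3})=o(n)$.

**Construction.** There are three *terminals* $o_0,o_1,o_2$ of weight 1, indexed modulo 3, and $W=1$. All other nodes are *light* and have weight 0. A light node of *type* $h$ is adjacent to $o_h$ and $o_{h+1}$.

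A feasible partition is *regular* if every light node lies with one of its two terminals. In that case put $z_v=1$ if $v$ lies with $o_h$, and $z_v=0$ otherwise. If $u$ has type $h$ and $v$ has type $h+1$, then
$$z_uz_v=x_{uv}-1+z_v. \tag{9}$$

For each variable $\xi$ of $\Phi$, create a sequence of six light nodes of types $0,1,2,0,1,2$. They stand alternately for $\xi$ and $\neg\xi$, so each literal has one node of each type. Introduce the following *penalties*, which take values in $\{0,1\}$:

- $1-z_u-z_v+2z_uz_v$ for consecutive nodes $u,v$ of a sequence;
- $z_uz_v$ for a clause with two literals, where $u,v$ stand for the negated literals and have types $0,1$;
- $1-z_u-z_v-z_{v'}+z_uz_v+z_uz_{v'}+z_vz_{v'}$ for a clause with three literals, where $u,v,v'$ stand for the literals and have types $0,1,2$.

The last penalty equals 1 exactly when its three arguments agree. Identify each variable of $\Phi$ with the value of its first node. Put $\Lambda=NM$ and
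$$F(z)=\Lambda\sum\text{penalties}-\sum_{i,k}s^i_k.$$
If a penalty is positive, then $F\ge0$. If all vanish, then (1)–(5) hold, so $F\ge-K$. The near-solution shows that $\min F=-K$.

Every product in $F$ has a positive coefficient and joins nodes of different types. By (9), we can therefore write
$$F=\text{const}+\sum_v c_vz_v+\sum_{uv}l_{uv}x_{uv}$$
with integers $c_v$ and positive integers $l_{uv}$. Add these edges $uv$ with lengths $l_{uv}$.

Let $L=1+2\sum|c_v|+\sum l_{uv}$. For $v$ of type $h$, give $vo_h$ the length $L$ and $vo_{h+1}$ the length $L+c_v$.

A regular partition costs $C+F(z)$ for a constant $C$. Every feasible partition cuts at least one terminal edge at each light node. By the choice of $L$, cutting both at some node costs more than any regular partition. Hence $\mathrm{OPT}=C-K$.

The graph is connected and has $o(n)$ nodes and $O(|V|)$ edges. Its lengths are bounded by a polynomial in $n$.

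**Lemma 4.1.** *On this instance, (RIP) has an elementary proof of size $n^{O(1)}$.*

**Proof.** The knapsack rows force $x_{oo'}=1$ for distinct terminals. Thus $x_{vo_h}+x_{vo_{h+1}}\ge1$ for each $v$ of type $h$. We derive equality by branching on these two edges, since the cutoff excludes the case in which both equal 1. Put $z_v=x_{vo_{h+1}}$.

Suppose that $z_u$ and $z_v$ are binary. Then $x_{uo}=x_{vo'}=0$ for some edges $uo$ and $vo'$ to terminals. The triangle inequalities containing these edges give $x_{uv}=x_{ov}=x_{oo'}$. So (9) holds at every such point of the relaxation, whether or not $uv$ is an edge.

Linearize the penalties by (9). Derive their nonnegativity by branching on at most three variables each. The cutoff now reads
$$\Lambda\sum\text{penalties}-\sum s^i_k\le-K-1.$$
It implies (6), and it implies that each linearized penalty is less than 1. Branching on the variables of a penalty therefore derives its clause, or the equation $z_u+z_v=1$ for consecutive nodes. This yields $\Phi$.

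Finally, apply (9) to the node of type 0 for $s^i_k$ and the node of type 1 for $\chi^j_{kc}$. This gives $P^{ij}_{kc}$, and Lemma 3.1 completes the proof. □

**Lemma 4.2.** *On this instance, every proof in an $r$-local model relating fewer than $M^2$ pairs has size at least $2^r$.*

**Proof.** Choose all the words of a routing independently and uniformly, in the spirit of Valiant's routing through random intermediate points [18]. A light node is live, or belongs to a wire, when its variable does.

Call a pair of nodes *bad* if one is $\mathcal A$-live, the other is $\mathcal B$-live, and they do not belong to the same wire. Whether a node is $\mathcal A$-live depends only on $i$ and, if it belongs to a wire $e$, on $\mu_e$. Whether it is $\mathcal B$-live depends in the same way on $j$ and $\mu_e$. Each such event has probability at most $1/M$.

By independence, a fixed pair is bad with probability at most $1/M^2$. We can therefore fix a routing for which no related pair is bad.

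The test assignment of $(a,b)$ defines a regular partition. Let $X(a,b)$ be the corresponding point of the model under its labelling rule.

Classify $a$ by the first $\mathcal A$-live node, if any, in the cluster of each terminal. Classify $b$ in the same way. There are at most $n^3\le2^{3r}$ classes on each side. On a product of classes the first nodes of the three clusters are fixed, so their labels are fixed too.

On such a product, a variable whose scope has no $\mathcal B$-live node depends only on $a$. The symmetric statement also holds. If a scope has live nodes of both kinds, then all its live nodes belong to one wire $e$, because it contains no bad pair. The variable is then an integer function of $(a_e,b_e)$, and hence an integer combination of $1$, $a_e$, $b_e$ and $a_eb_e$.

This gives (8). The vector $\delta_e$ is supported on variables whose scopes contain at least two nodes of $e$. Locality therefore gives condition 2 of Lemma 3.2.

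The partition costs $C-K-1+\Lambda\sum_ea_eb_e$. The only edges between live nodes of different kinds come from middle clauses, one for each wire. Such an edge has length $\Lambda$, and by (9) its variable contains $a_eb_e$ with coefficient 1. So $f(a)+g(b)$ has objective value $C-K-1=\mathrm{OPT}-1$. Lemma 3.2 applies. □

Since $M^2\ge n^2/r^{22}$, we obtain the main result of the paper.

**Theorem 4.3.** *For every sufficiently large $n$ and every integer $r$ with $\log_2n\le r\le n^{1/22}$, there is a GPKC instance with at most $n$ nodes, bounded average degree and polynomially bounded data such that:*

1. *(RIP) has an elementary proof of size $n^{O(1)}$;*
2. *every proof in an $r$-local model relating fewer than $n^2/r^{22}$ pairs of nodes has size at least $2^r$.*

**Corollary 4.4.** *On these instances, the bound $2^r$ holds for:*

1. *(NC), and (ONC) under any numbering of the nodes, even after adding any valid inequalities that contain only $y$-variables or concern at most $r$ nodes;*
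2. *every model obtained from (IP) by keeping at most $n^2/(4r^{22})$ triangle inequalities.*

**Proof.** The models in part 1 are $r$-local and relate only the $o(n)$ edges.

In part 2, each knapsack row concerns at most four nodes, since only the terminals have weight. A non-edge variable occurring in no row other than its bounds may be taken to represent the constant 0. The other variables relate at most $|E|+3|V|+3n^2/(4r^{22})<n^2/r^{22}$ pairs. □

For $r=\lceil\log_2^2n\rceil$, polynomial proofs thus require $n^2/\log^{O(1)}n$ triangle inequalities, while the $O(n^2)$ inequalities of (RIP) suffice. For $r=\lfloor n^{\varepsilon/23}\rfloor$ with $0<\varepsilon\le1$, we obtain the statement in the abstract.

The relaxation value does not reveal this loss. Keep only the $O(|E|)$ triples $\{o,u,v\}$ with $o$ a terminal and $uv\in E$. They force $x_{ov}$ to be at most the length under $x$ of every $o$–$v$ path. The shortest-path completion of [1] then gives a solution of the full relaxation at no greater cost. So a linear number of triangle inequalities already gives the full root bound on these instances, although by Corollary 4.4 the resulting model has no short proof.

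## 5. Instances on which the Node–Cluster model is better

We now take $\Phi$ with $T=1$ and use an orientation gadget familiar from graph balancing [19]. Each constraint $R$ of $\Phi$ requires at least $t_R$ of its $|R|$ literals to be true. Let $D$ be the maximum of all $|R|$ and of the numbers of occurrences of the literals. Put $W=2D+1$.

**Construction.** There are two kinds of nodes, *anchors* and *items*. An anchor of *capacity* $c$ has weight $W-c$.

- Each literal $\lambda$ has an anchor $[\lambda]$ of capacity $D$.
- Each constraint $R$ has an anchor $[R]$ of capacity $|R|-t_R$.
- Each variable $\xi$ has an item $v_\xi$ of weight $D$, adjacent to $[\xi]$ and $[\neg\xi]$.
- Each occurrence of $\lambda$ in $R$ has an item of weight 1, adjacent to $[\lambda]$ and $[R]$.

All lengths are 1. The graph is connected, $m\le2n$, and $n\le r^{11}$ for large $r$. Let $I$ be the number of items. No two anchors fit in one cluster, so every feasible partition costs at least $I$.

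An assignment of the variables determines a *placement* of the items. The item $v_\xi$ joins the anchor of its false literal. An occurrence of $\lambda$ in $R$ joins $[\lambda]$ if $\lambda$ is true, and joins $[R]$ otherwise. Only the anchors of violated constraints are overloaded.

Conversely, in a feasible partition of cost $I$, each $v_\xi$ fills one of its anchors. The occurrences of that literal must then join their constraint anchors. This would give a binary solution of $\Phi$, so $\mathrm{OPT}>I$. In the placement of the near-solution, it suffices to make one item of constraint (6) a singleton. Hence $\mathrm{OPT}=I+1$.

We number the nodes in three parts.

1. First come all anchors other than the $[\neg s^i_k]$ and $[\neg\chi^j_{kc}]$.
2. Next comes one *segment* for each $k\in[N]$. It lists the items of the variables $s^0_k,s^1_k$, then the $2K$ anchors $[\neg\chi^j_{kc}]$, then $[\neg s^0_k],[\neg s^1_k]$.
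3. Last come the remaining items.

**Lemma 5.1.** *With this numbering, (ONC) has an elementary proof of size $n^{O(1)}$.*

**Proof.** We first derive $\Phi$. For an item $v$ with anchors $u,u'$, derive $x_{vu}+x_{vu'}\ge1$ by branching on both edges and on the label of $v$. The cutoff turns all these inequalities into equations.

For each anchor $u$, branching on its label derives
$$\sum_{v:\,uv\in E}w_v(1-x_{uv})\le W-w_u. \tag{10}$$

Identify a literal $\lambda$ of $\xi$ with the variable $x_{v_\xi[\lambda]}$. Let $v$ be an occurrence of $\lambda$ in $R$. Branching on $\lambda$ and using (10) at $[\lambda]$ derives $x_{v[\lambda]}\ge1-\lambda$. Since $x_{v[\lambda]}=1-x_{v[R]}$, inequality (10) at $[R]$ now implies $R$.

We next obtain the products from the labels. Call an initial part of the numbering, containing $q_0$ anchors, *settled* if the following equations have been derived:

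- $y_{vq}=0$ for all its nodes $v$ and all $q>q_0$;
- the sum of $y_{uq}$ over its anchors $u$ equals 1, for each $q\le q_0$.

An anchor following a settled part cannot have a label at most $q_0$, by the capacity rows. It cannot have a label above $q_0+1$, by the ordering rows. Branching on its label thus leaves one nonempty case. In this way we fix the labels in the first part and settle it.

Suppose that everything before segment $k$ is settled, with $q_0$ anchors. Branch on $s^0_k$ and $s^1_k$, and then on the labels of the nodes of the segment in order. At each label branching, at most one case is nonempty:

- If $s^i_k=0$, its item has the known label of $[s^i_k]$.
- If $s^i_k=1$, its item has the same $y$-vector as the anchor $[\neg s^i_k]$. Both must therefore take the next unused label.
- Any anchor not yet labelled takes the next unused label.

This tree has polynomial size. Its leaves satisfy the equations that settle the longer initial part, so we derive them by Lemma 2.1.

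At these leaves, the $h$-th of the $2K$ anchors, say $[\neg\chi]$, has label $q_0+s^0_k+s^1_k+h$. The item $v_\chi$ has this label if $\chi=1$, and a label at most $q_0$ if $\chi=0$. After one more branching, on $\chi$, the variable
$$P=y_{v_\chi,\;q_0+h+1}$$
therefore equals 1 if $\chi=1$ and $s^0_k+s^1_k=1$, and equals 0 otherwise.

We record this by linear inequalities. For each binary triple, derive that $P$ differs from its value at that triple by at most the $\ell_1$-distance of $(s^0_k,s^1_k,\chi)$ from the triple.

When $\alpha=i$, constraint (1) gives $s^{1-i}_k=0$. Then $P=s^i_k\chi$ whenever these two variables are binary. Lemma 3.1 completes the proof. □

**Lemma 5.2.** *For large $r$, every proof in (IP) on this instance has size at least $2^r$. This remains true after adding any valid inequalities that each concern at most $r$ nodes.*

**Proof.** Fix any routing. In the middle clause $R_e$, let $u_e$, $u'_e$ and $u''_e$ be the items of the literals with values $1-a_e$, $1-b_e$ and $0$.

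Take the placement of the test assignment of $(a,b)$, and make $u_e$ a singleton whenever $a_eb_e=1$. This is a feasible partition. Let $X(a,b)$ be its vector in (IP).

For an anchor other than the $[R_e]$, the composition of its cluster depends only on $a$ or only on $b$. The cluster of $[R_e]$ always contains $u''_e$. It contains $u'_e$ when $b_e=1$, and it contains $u_e$ when $a_e(1-b_e)=1$. In particular, $u_e$ and $u'_e$ are never together.

The only variables that depend on both $a$ and $b$ are therefore
$$x_{u_e[R_e]}=x_{u_eu''_e}=1-a_e+a_eb_e.$$
This gives (8) with one class on each side. The partition costs $I+\sum_ea_eb_e$, and only the first of these two pairs is an edge. Hence $f(a)+g(b)$ has objective value $I=\mathrm{OPT}-1$.

The triples $\{u_e,u''_e,[R_e]\}$ are disjoint. A row concerning at most $r$ nodes thus meets at most $r$ of the $\delta_e$. A knapsack row meets at most one, since all its variables share a node. Lemma 3.2 applies. □

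Combining the two lemmas with $n\le r^{11}$ gives the following result.

**Theorem 5.3.** *There are GPKC instances with arbitrarily large $n$, with $m\le2n$, unit lengths and polynomially bounded positive weights, such that:*

1. *under a suitable numbering of the nodes, (ONC) has an elementary proof of size $n^{O(1)}$;*
2. *every proof in (IP), and hence in (RIP), has size at least $2^{n^{1/11}}$.*

## 6. The case of branching without cuts

For $x\in\mathbb R_+^E$, let $d_x$ denote the shortest-path distances under $x$, truncated at 1. As observed in [1], $d_x$ satisfies all triangle inequalities. Moreover, if $x$ is the restriction to $E$ of a $[0,1]$-vector satisfying the triangle inequalities, then $d_x$ dominates that vector and agrees with it on $E$.

### 6.1. Simulation by the Node–Cluster model

The next result shows that cuts are essential to the gap of $2^{n^{\Omega(1)}}$ between elementary proofs in (RIP) and general proofs in (NC).

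**Theorem 6.1.** *If (IP) has a proof with $L$ leaves that only branches on single variables, then (NC) has a proof without cuts, using general splits, with at most $((m+1)n+1)\,L^{\log_2(n+1)}$ leaves.*

**Proof.** Represent the branch $x_{uv}=0$ by the $n$ inequalities $y_{uq}\le y_{vq}$. They force $u$ and $v$ to have equal $y$-vectors. Represent $x_{uv}=1$ by the $n$ inequalities $y_{uq}+y_{vq}\le1$. If an inequality of either family is violated by at least 1, then the assignment rows imply the whole other family.

At a branching node, split successively on the $n$ inequalities representing the child with more leaves. This requires one simulation of that child and $n$ simulations of the other. As in Proposition 3.3, we reach at most $L^{\log_2(n+1)}$ copies of original leaves.

Consider one such leaf. Add the pairs fixed to 0 to $G$ as edges of length 0, and let $x(Q)$ denote the length of a path $Q$. Consider the cutoff, the bounds $x\ge0$, and the inequalities
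$$x(Q)\ge1,\qquad \sum_{v\in U}w_v\big(1-x(Q_v)\big)\le W. \tag{11}$$
In the first family, $Q$ joins a pair $u,v$ fixed to 1. In the second, $U\subseteq V$ and the $Q_v$ are paths from a common node $u$ to the nodes $v\in U$.

This system is infeasible, since otherwise $d_x$, computed in the enlarged graph, would solve the relaxation at the original leaf. By Helly's theorem, at most $m+1$ inequalities of (11) are needed for infeasibility.

Split on each of them in turn. On the side where it fails, branch on the label of $u$. If $y_{uq}=1$, then $y_{vq}\ge1-x(Q)$ for every $u$–$v$ path $Q$. The failed inequality then contradicts either $y_{uq}+y_{vq}\le1$ or the capacity row of $q$. This closes the leaf with at most $(m+1)n+1$ leaves. □

### 6.2. The reduced model on series–parallel graphs

In (RIP), only the edge variables are integer. This has a cost when no cuts are used. The proof below is a midpoint argument, of the kind used for cross-polytopes in [20]. By series–parallel we mean having no $K_4$ minor.

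**Theorem 6.2.** *For every $k\ge2$ there is a GPKC instance on a series–parallel graph with $4k+1$ nodes and maximum degree 4 such that:*

1. *(IP) has a variable-branching proof with $2k+1$ leaves;*
2. *every proof without cuts in (RIP) has at least $2^{k-1}$ leaves, even with general splits.*

**Proof.** Let $W=4k+2$. Take nodes $v_0,\dots,v_k$ of weight 3. For $1\le i\le k$, add nodes $a_i,b_i$ of weight 1 and a node $c_i$ of weight $W-1$. Join each of $a_i,b_i$ to $v_{i-1}$ and $v_i$ by edges of length 1, and to $c_i$ by an edge of length 3. Every block of the graph is a $K_{2,3}$.

For $\epsilon\in\{0,1\}^k$, let $\Pi_\epsilon$ pair $c_i$ with $a_i$ or $b_i$ according to $\epsilon_i$, and put all other nodes in one *main* cluster. This partition costs $5k$, and its main cluster has weight $W+1$. Making $v_0$ a singleton gives a feasible partition of cost $5k+1$.

*Part 1.* We refute the cutoff $5k$ in (IP), which also shows that $\mathrm{OPT}=5k+1$. In block $i$, put
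$$\alpha=1-x_{c_ia_i},\qquad \beta=1-x_{c_ib_i},\qquad \nu=2-x_{c_iv_{i-1}}-x_{c_iv_i}.$$
The knapsack row of $c_i$ gives $\alpha+\beta+3\nu\le1$. By the triangle inequalities through $c_i$, the four unit edges cost at least $2\alpha+2\beta-2\nu$. The block therefore costs at least $6-\alpha-\beta-2\nu\ge5+\nu$.

The cutoff forces $\nu=0$ and $\alpha+\beta=1$. It also forces the value $\alpha$ on both unit edges at $a_i$, and the value $\beta$ on both unit edges at $b_i$.

Branch successively on the variables $x_{v_{i-1}v_i}$. The value 1 forces $\alpha=\beta=\frac12$, so branching on $x_{c_ia_i}$ closes this case with two leaves. If all these variables are 0, the left side of the knapsack row of $v_0$ is at least $3(k+1)+k>W$.

*Part 2.* The edge vector of each $\Pi_\epsilon$ is integral, so it satisfies the branching inequalities leading to some leaf. Suppose that two distinct words of even parity reach the same leaf. They differ in at least two positions.

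Let $\bar x$ be the average of the two partition vectors, and let $d$ be the truncated shortest-path completion of its edge values. Then $d$ satisfies the triangle inequalities, the cutoff and the branching inequalities. Also $d\ge\bar x$.

We check the knapsack rows. If a node $u$ is in neither main cluster, the left side of its row under $\bar x$ equals $W$. Otherwise it is at most $W+1$. In that case choose a position $i$ at which the words differ and $u\notin\{a_i,b_i\}$.

All edges of block $i$ have value $\frac12$, so $d_{v_{i-1}v_i}=1$. For one of the nodes $v\in\{v_0,v_k\}$, every $u$–$v$ path contains both $v_{i-1}$ and $v_i$. Hence $d_{uv}=1$, whereas $\bar x_{uv}\le\frac12$. Passing from $\bar x$ to $d$ thus lowers the left side by at least $\frac32$.

So $d$ solves the system at the leaf, a contradiction. The $2^{k-1}$ words of even parity therefore reach distinct leaves. □

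## 7. Conclusions and perspectives

On sparse graphs, the Node–Node model and the ordered Node–Cluster model are incomparable under branch-and-cut: each can have polynomial proofs where the other needs size $2^{n^{\Omega(1)}}$. Within the class of local models, the quadratic size of the formulation of [1] cannot be reduced by more than a polylogarithmic factor without a superpolynomial loss on some instances. This holds even for reductions that preserve the relaxation value.

These are worst-case statements about the existence of proofs. They do not predict running times on typical instances, and we have not optimized the exponents.

Three questions remain open. Theorem 5.3 uses the ordering constraints and a particular numbering, and we do not know whether (NC) alone can be superpolynomially better than (IP). We also do not know whether the triangle inequalities omitted in (RIP) matter when all pair variables are declared integer. Finally, it would be useful to determine whether Theorem 4.3 has an analogue for planar graphs.

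## References

[1] D.P. Nguyen, M. Minoux, V.H. Nguyen, T.H. Nguyen, R. Sirdey, Improved compact formulations for a wide class of graph partitioning problems in sparse graphs, Discrete Optim. 25 (2017) 175–188.

[2] M. Grötschel, Y. Wakabayashi, A cutting plane algorithm for a clustering problem, Math. Program. 45 (1989) 59–96.

[3] S. Holm, M.M. Sørensen, The optimal graph partitioning problem, OR Spektrum 15 (1993) 1–8.

[4] C. Ferreira, A. Martin, C. de Souza, R. Weismantel, L. Wolsey, The node capacitated graph partitioning problem: A computational study, Math. Program. 81 (1998) 229–256.

[5] V. Kaibel, M. Peinhardt, M.E. Pfetsch, Orbitopal fixing, Discrete Optim. 8 (2011) 595–610.

[6] P. Bonami, V.H. Nguyen, M. Klein, M. Minoux, On the solution of a graph partitioning problem under capacity constraints, in: ISCO 2012, LNCS 7422, pp. 285–296.

[7] V.H. Nguyen, M. Minoux, D.P. Nguyen, Reduced-size formulations for metric and cut polyhedra in sparse graphs, Networks 69 (2017) 142–150.

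[8] P. Pudlák, Lower bounds for resolution and cutting plane proofs and monotone computations, J. Symbolic Logic 62 (1997) 981–998.

[9] N. Fleming, M. Göös, R. Impagliazzo, T. Pitassi, R. Robere, L.-Y. Tan, A. Wigderson, On the power and limitations of branch and cut, in: CCC 2021.

[10] M. Gläser, M.E. Pfetsch, Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation, in: SODA 2024.

[11] P. Pudlák, On the complexity of the propositional calculus, in: Sets and Proofs, Cambridge University Press, 1999.

[12] D. Grigoriev, E.A. Hirsch, D.V. Pasechnik, Complexity of semialgebraic proofs, Moscow Math. J. 2 (2002) 647–679.

[13] M. Bodur, S. Dash, O. Günlük, Cutting planes from extended LP formulations, Math. Program. 161 (2017) 159–192.

[14] R. Impagliazzo, S. Mouli, T. Pitassi, Lower bounds for polynomial calculus with extension variables over finite fields, in: CCC 2023.

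[15] E. Balas, S. Ceria, G. Cornuéjols, A lift-and-project cutting plane algorithm for mixed 0–1 programs, Math. Program. 58 (1993) 295–324.

[16] A. Basu, M. Conforti, M. Di Summa, H. Jiang, Complexity of branch-and-bound and cutting planes in mixed-integer optimization, arXiv:2003.05023.

[17] P. Beame, N. Fleming, R. Impagliazzo, A. Kolokolova, D. Pankratov, T. Pitassi, R. Robere, Stabbing planes, in: ITCS 2018.

[18] L.G. Valiant, A scheme for fast parallel communication, SIAM J. Comput. 11 (1982) 350–361.

[19] T. Ebenlendr, M. Krčál, J. Sgall, Graph balancing: A special case of scheduling unrelated parallel machines, Algorithmica 68 (2014) 62–80.

[20] S.S. Dey, Y. Dubey, M. Molinaro, Lower bounds on the size of general branch-and-bound trees, Math. Program. 198 (2023) 539–559.
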